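\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\alg}{\mathcal{A}}
\DeclareMathOperator{\lev}{lev}

\title{The Reassignment Cost of Optimal\\ Interval-Constrained Matching over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In interval-constrained bipartite matching over time, $n$ unit jobs arrive online. Each must immediately receive a slot from its interval or be rejected, and an accepted job may be reassigned until its slot has passed. The earliest-deadline-first strategy always assigns a maximum number of jobs, but can make $\Theta(n^2)$ reassignments. We ask how many reassignments optimality itself requires.

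Quadratically many are necessary for algorithms that act only upon arrivals, and for algorithms that only postpone jobs. If an algorithm may also act just before a slot passes and may move jobs in both directions, the problem reduces, at a cost of $2n$ reassignments, to maintaining a maximum matching in a convex bipartite graph. In this setting we give a deterministic optimal algorithm with $\Oh(n\log\Delta)$ reassignments, where $\Delta$ bounds the interval length. For polynomial $\Delta$, this improves on the $\Oh(n\log^2 n)$ bound inherited from general bipartite graphs.

We also show that every optimal algorithm, randomized or not, needs $\Omega(n\log\log n)$ reassignments, even if any two intervals are nested or disjoint. For such instances we give a randomized optimal algorithm with $\Oh(n\log\log\Delta)$ expected reassignments against an oblivious adversary, which is tight for polynomial $\Delta$. For arbitrary intervals, a gap between $n\log\log n$ and $n\log n$ remains.
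\end{abstract}

\section{Introduction}
Suppose that a clinic books appointments of equal length. Each patient names an interval of acceptable days and is either given a day on the spot or turned away. A booking is never cancelled, but it may be moved to make room for later requests, as long as its day has not been reached. The clinic wants to treat as many patients as it could have with full knowledge of all requests. Since every change inconveniences a patient, it also wants to move few bookings.

Abels, Anapolska and B\"using~\cite{AAB} formalize this process as \emph{Interval-Constrained Bipartite Matching over Time} (ICBMT) and analyze two strategies. FirstFit reassigns along shortest augmenting paths and may lose a third of the patients. Earliest Deadline First (EDF) matches the offline optimum, but may move every booking at every arrival.

This raises the question of how much of the cost of EDF is due to optimality and how much to the strategy. We therefore insist on a maximum matching and study the least number of reassignments with which it can be obtained. The answer depends on two freedoms that EDF does not use: bringing an appointment forward, and revising the schedule on a day on which no request arrives.

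\subsection{Related work}
Without reassignments, the best competitive ratio for online bipartite matching is $1-\frac1e$~\cite{KVV}. Feng et al.\ show that this remains so on \emph{convex} graphs, in which every job is adjacent to an interval of slots~\cite{FTWW}. Competitive ratios under budgets on the reassignments are studied in~\cite{SKLA,LS}. Riedel considers a model in which a slot is matched only when its time comes, so that no tentative schedule is kept~\cite{Riedel}.

Maintaining a maximum matching with few reassignments goes back to Grove et al., who prove a lower bound of $\Omega(n\log n)$~\cite{GKKV}. Bernstein, Holm and Rotenberg show that shortest augmenting paths need $\Oh(n\log^2n)$ reassignments on all bipartite graphs~\cite{BHR}. Balig\'acs et al.\ show that this is tight if an adversary may rearrange the matching between arrivals~\cite{BBPSZ}. Bounds of $\Oh(n\log n)$ are known for jobs of degree two~\cite{GKKV}, random arrival order~\cite{CDKL}, forests~\cite{BLSZ} and graphs with a spanning expander~\cite{BBPSZ}.

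For convex graphs we know of no earlier upper bound below $\Oh(n\log^2n)$, and of no superlinear lower bound that applies to all algorithms. The bound of Grove et al.\ does not carry over when the order of the slots is known: on intervals of length two, EDF moves each job at most once. The $\Omega(n\log n)$ bound in~\cite{AAB} concerns FirstFit with a particular rule for choosing among shortest paths.

Closest to our algorithms is the work of Bender et al.~\cite{BFFFG}, who reschedule unit jobs with intervals under insertions and deletions. They move only $\Oh(\log^*n)$ jobs per update, provided that the instance always has a large constant factor of spare capacity. We assume no spare capacity. From their work we take the use of aligned intervals and the idea of letting a job displace one with a larger interval.

\subsection{Our contribution}
We first observe that an optimal algorithm cannot improve on EDF in the worst case if it acts only upon arrivals, or if it only postpones jobs. Without these restrictions, the passing of time is almost free: an optimal algorithm for instances in which all jobs arrive on the same day yields one for ICBMT with at most $2n$ further reassignments (Sec.~\ref{sec:clock}). The upper bounds below use this reduction.

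For arbitrary intervals of length at most $\Delta$, we give a deterministic optimal algorithm, BlockFit, with $\Oh(n\log\Delta)$ reassignments (Sec.~\ref{sec:block}).

For non-crossing intervals, that is, intervals that are pairwise nested or disjoint, we determine the randomized cost of optimality up to a constant factor. Against an oblivious adversary and for polynomial $\Delta$, it is $\Theta(n\log\log n)$ (Sec.~\ref{sec:nested}). The class includes the upper-triangle instance on which FirstFit makes $\Omega(n\log n)$ and EDF makes $\Omega(n^2)$ reassignments in~\cite{AAB}. Our algorithm, RandomFit, places each job at random with a bias towards the ends of its interval. The lower bound shows in particular that no optimal algorithm for ICBMT makes $\Oh(n)$ reassignments.

Finally, it is conjectured in~\cite{AAB} that no deterministic path choice rule improves FirstFit, and randomized rules are suggested as a possible remedy. We show that FirstFit makes $\Omega(n\log n)$ reassignments under every rule of either kind (Sec.~\ref{sec:ff}).

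Table~\ref{tab:overview} collects the bounds. We do not close the gap for arbitrary intervals, nor for deterministic algorithms on non-crossing intervals.

\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|c|l}
optimal algorithms & intervals & lower bound & upper bound\\\hline
arrival-driven, or only postponing & arbitrary & $\binom n2$ & $\binom n2$, EDF~\cite{AAB}\\
clock-driven & arbitrary & $\Omega(n\log\log n)$ & $\Oh(n\log n)$, deterministic\\
clock-driven & non-crossing & $\Omega(n\log\log n)$ & $\Oh(n\log\log n)$, randomized
\end{tabular}
\caption{Worst-case number of reassignments for $n$ jobs with intervals of polynomial length. All lower bounds hold for randomized algorithms. The last two rows also hold for the static problem.}
\label{tab:overview}
\end{table}

\subsection{Problem definition and preliminaries}
There is one slot for each time unit $t\in\N=\{1,2,\dots\}$. Jobs $j=1,\dots,n$ are revealed one at a time, with non-decreasing arrival times $a_j\geq0$ and integer intervals $I_j=[r_j,d_j]$, where $r_j>a_j$. An \emph{assignment} gives each job of a set its own slot within its interval. A set of jobs that has an assignment is \emph{assignable}. An algorithm must accept or reject each job at once and for good, and it maintains an assignment of the accepted jobs.

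Slot $t$ becomes \emph{fixed} after all jobs with $a_j<t$ have been handled and before any further job is revealed. From then on, its content cannot change. Whenever the algorithm updates its assignment, each previously accepted job that ends up in a different slot counts as one \emph{reassignment}.

\begin{definition}
An algorithm is \emph{arrival-driven} if it updates its assignment only when a job arrives. A \emph{clock-driven} algorithm may also update it immediately before each slot becomes fixed. An algorithm is \emph{optimal} if it always accepts an assignable set of maximum size.
\end{definition}

The algorithms in~\cite{AAB} are arrival-driven. A randomized optimal algorithm must be optimal for every outcome of its random choices. Its expected cost is measured on an instance chosen in advance, that is, against an oblivious adversary.

We write $\Delta\geq4$ for an upper bound on the lengths $|I_j|$ and set $h=\lfloor\log_2\Delta\rfloor$. Our algorithms need to know neither $n$ nor $\Delta$. Whenever we state an upper bound in terms of $n$ alone, we assume, as in~\cite{AAB}, that $\Delta$ is polynomial in $n$.

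In \emph{Static ICBMT}, all jobs arrive at time $0$, so no slot is fixed before the last arrival. This is online matching with reassignments in a convex bipartite graph. The assignable sets form a matroid, and every prefix of an instance is an instance. This gives the following.

\begin{remark}\label{rem:greedy}
An algorithm for Static ICBMT is optimal if and only if it accepts a job exactly when that job and the previously accepted ones form an assignable set. In particular, the accepted set does not depend on the algorithm or on its random choices.
\end{remark}

A \emph{block} of \emph{level} $k\geq0$ is an interval $B=[a2^k+1,(a+1)2^k]$ with an integer $a\geq0$. We write $\lev(B)=k$. Any two blocks are nested or disjoint. The maximal blocks inside an interval partition it, and at most two of them have the same level.

\section{Acting on the clock: reduction to the static problem}\label{sec:clock}
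We begin by explaining why clock-driven algorithms are needed. The instance is the upper triangle of~\cite{AAB}.

\begin{lemma}\label{lem:quadratic}
An optimal algorithm for ICBMT that is arrival-driven, or that never moves a job to an earlier slot, makes at least $\binom n2$ reassignments in the worst case.
\end{lemma}
\begin{proof}
Let job $j\in\{1,\dots,n\}$ arrive at time $0$ with interval $[1,n+1-j]$. We claim that after the arrival of job $j$, for each $k\leq j$, the $k$ most recent jobs occupy the slots $[1,k]$.

The latest deadline among these $k$ jobs is $d=n-j+k$. Consider the continuation in which, instead of the jobs after $j$, one job with interval $\{t\}$ arrives at time $k$ for each $t\in[k+1,d]$. The resulting instance is assignable: put the $k$ most recent jobs into $[1,k]$ in reverse order of arrival, and each older job at its deadline. The algorithm must therefore accept all jobs, and the $k$ jobs must end up in $[1,k]$. An arrival-driven algorithm cannot act again before these slots are fixed. An algorithm that only postpones cannot move a job into them from outside. This proves the claim.

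Hence, after arrival $j$, job $i\leq j$ is in slot $j-i+1$, and each arrival moves all earlier jobs.
\end{proof}

Now let $\alg$ be an optimal algorithm for Static ICBMT. We define a clock-driven algorithm $\alg^*$. It passes every job to $\alg$ without the arrival time and accepts the job if $\alg$ does. The assignment $\beta$ kept by $\alg$ is only virtual, and $\alg$ is free to rearrange slots that have long passed.

Immediately before slot $t$ becomes fixed, $\alg^*$ considers the accepted jobs other than $e_1,\dots,e_{t-1}$ whose intervals contain $t$. Let $e_t$ be one of them with the earliest deadline. For an assignment $\gamma$, let $\sigma_t(\gamma)$ be obtained by exchanging the contents of the slots $t$ and $\gamma(e_t)$. If there is no such job, then $e_t$ is undefined and $\sigma_t$ is the identity. From this moment until the update before slot $t+1$, the actual assignment of $\alg^*$ is
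\[
\beta_t=\sigma_t(\sigma_{t-1}(\cdots\sigma_1(\beta)\cdots)),
\]
where $\beta$ is always the current assignment of $\alg$. Initially it is $\beta_0=\beta$.

\begin{theorem}\label{thm:reduction}
$\alg^*$ is an optimal clock-driven algorithm for ICBMT. On every instance, it makes at most $2n$ more reassignments than $\alg$ makes on the same sequence of intervals.
\end{theorem}
\begin{proof}
We show by induction on $t$ that, at any time after $\sigma_t$ has been defined, $\beta_t$ is an assignment in which each slot $u\leq t$ holds $e_u$, or is empty if $e_u$ is undefined.

Suppose that $\beta_{t-1}$ has a job $y$ in slot $t$. Then $a_y<r_y\leq t$, so $y$ was accepted before slot $t$ was fixed. By induction, $y$ is none of $e_1,\dots,e_{t-1}$. Thus $y$ was a candidate for $e_t$. It follows that $e_t$ is defined and $d_{e_t}\leq d_y$. In particular, slot $t$ is empty if $e_t$ is undefined. If $e_t$ is defined, then by induction its slot $s=\beta_{t-1}(e_t)$ satisfies $t\leq s\leq d_{e_t}$. So $s\in I_y$ if $y$ exists, and the exchange is feasible. This completes the induction.

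Consequently, $\alg^*$ never changes a fixed slot. It accepts the same jobs as $\alg$ and is therefore optimal.

The update before slot $t$ moves at most two jobs, and none if $e_t$ is undefined. These updates cost at most $2n$ in total.

For the updates upon arrivals, let the \emph{distance} of two assignments of the same jobs be the number of jobs on which they differ. The map $\sigma_u$ does not increase distances. Indeed, $\sigma_u(\gamma)$ and $\sigma_u(\gamma')$ agree on $e_u$. The only job on which they can newly differ is one that both $\gamma$ and $\gamma'$ put into slot $u$, and this happens only if $\gamma$ and $\gamma'$ differ on $e_u$. Now let $\gamma$ and $\gamma'$ be the virtual assignments before and after an arrival, with the new job left out. Leaving it out commutes with $\sigma_1,\dots,\sigma_t$, because it is none of $e_1,\dots,e_t$. Hence $\alg^*$ reassigns at most as many jobs at this arrival as $\alg$ does.
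\end{proof}

Conversely, static instances are instances of ICBMT. We can therefore work with Static ICBMT from here on.

\section{Arbitrary intervals: BlockFit}\label{sec:block}
EDF is expensive because it pushes a job through its interval in small steps. BlockFit confines each job to a block of its interval and pushes it on only when it has to leave that block altogether.

Order the jobs by deadline, with ties broken by order of arrival, and write $y\prec z$ if $y$ comes before $z$. Each accepted job $j$ has a \emph{pointer} $\rho_j$, initially $r_j$. Its \emph{home} $H_j$ is the largest block that starts at $\rho_j$ and ends no later than $d_j$. Every assigned job is kept in its home. A new job is accepted or rejected according to Remark~\ref{rem:greedy}. If accepted, it is inserted by Algorithm~\ref{alg:block}.

\begin{algorithm}[htb]
\caption{BlockFit}\label{alg:block}
\DontPrintSemicolon
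\KwIn{a newly accepted job $j$ with $\rho_j=r_j$, the current assignment and pointers}
\While{$H_j$ has no free slot}{
  $U:=H_j$\;
  \eIf{some job $y$ in $U$ has $H_y\supsetneq U$}{
    give the slot of $y$ to $j$, and set $j:=y$ \tcc*[r]{climb}
  }{
    let $z$ be the $\prec$-last job among $j$ and the jobs in $U$\;
    if $z\neq j$, give the slot of $z$ to $j$\;
    set $\rho_z:=\max U+1$ and $j:=z$ \tcc*[r]{evict $z$ from $U$}
  }
}
assign $j$ to a free slot of $H_j$\;
\end{algorithm}

\subsection{Matching size under BlockFit}
We must show that an evicted job always has a new home. Termination follows from the count in the next subsection.

\begin{lemma}\label{lem:pointer}
At all times, $\rho_j\leq d_j$ for every accepted job $j$.
\end{lemma}
\begin{proof}
Consider the set of all jobs that are accepted according to Remark~\ref{rem:greedy}. Let $\tau$ be its offline EDF schedule, which gives each slot $t=1,2,\dots$ in turn to the $\prec$-first unscheduled job with $r_j\leq t$. Since the set is assignable, $\tau$ meets all deadlines~\cite{Glover}. By construction,
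\begin{equation}\label{eq:edf}
y\prec z\ \text{ and }\ r_y\leq\tau(z)\qquad\text{imply}\qquad\tau(y)<\tau(z).
\end{equation}

We show that $\rho_j\leq\tau(j)$ is an invariant. It holds when $j$ arrives. Consider an eviction of $z$ from $U=[u,u']$. As no climb was possible, the homes of $z$ and of all jobs that fill $U$ after the eviction were contained in $U$. So their pointers were at least $u$, and by the invariant, so are their slots under $\tau$.

Suppose that $\tau(z)\leq u'$. Each job $y$ that is in $[u,\tau(z)]$ after the eviction satisfies $y\prec z$ and $r_y\leq\tau(z)$. By~\eqref{eq:edf}, $\tau$ places all these jobs into $[u,\tau(z)-1]$, which has one slot too few. Hence $\tau(z)\geq u'+1$, which is the new value of $\rho_z$.
\end{proof}

\subsection{Reassignments by BlockFit}
Suppose that a job is evicted from $U$ and receives the new home $H$. We call the eviction \emph{falling} if $\lev(H)<\lev(U)$, and in this case we call $\lev(U)-\lev(H)$ its \emph{drop}. All blocks that occur are homes, so their levels lie in $[0,h]$.

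\begin{lemma}\label{lem:evictions}
Each job is evicted at most $3h+1$ times, and the drops of its falling evictions sum to at most $h$.
\end{lemma}
\begin{proof}
Fix a job $z$. Any block from which it is evicted contains its current home. Hence, before its first falling eviction, the levels of its homes do not decrease. If three consecutive homes in this period had the same level, then the first two would be the very blocks from which $z$ was evicted, so the three homes would be adjacent. Two of them would form a block of the next level, contradicting the maximality of the earlier one. This period therefore has at most $2(h+1)$ homes and $2h+1$ evictions.

After a falling eviction, the new home $H$ starts directly behind a block of higher level. Thus $H$ is the left half of a block $W$, and $d_z<\max W$ by the maximality of $H$. By Lemma~\ref{lem:pointer}, $z$ cannot be evicted from a block containing $W$. So its next eviction, if any, is from $H$ itself. The following home is then a proper subset of the right half of $W$, which means that this eviction is again falling.

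Hence, from the first falling eviction on, all evictions of $z$ are falling, and each drop starts at the level at which the previous one ended. The drops sum to at most $h$, and there are at most $h$ of them.
\end{proof}

\begin{theorem}\label{thm:block}
BlockFit is optimal for Static ICBMT and makes at most $(5\log_2\Delta+1)\,n$ reassignments.
\end{theorem}
\begin{proof}
During one insertion, follow the level of the home of the job that is currently unassigned. It stays within $[0,h]$. It increases with every climb and decreases only with a falling eviction, by the drop of that eviction. The number of climbs in an insertion is therefore at most $h$ plus the sum of its drops.

By Lemma~\ref{lem:evictions}, there are at most $2hn$ climbs and $(3h+1)n$ evictions in total. In particular, every insertion terminates, and BlockFit is optimal by Remark~\ref{rem:greedy}. A job loses its slot only in a climb or an eviction, and each such step takes the slot of at most one job.
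\end{proof}

Together with Theorem~\ref{thm:reduction}, this gives the following.

\begin{corollary}
There is a deterministic optimal clock-driven algorithm for ICBMT with at most $(5\log_2\Delta+3)\,n$ reassignments.
\end{corollary}

\section{Non-crossing intervals: RandomFit}\label{sec:nested}
An instance is \emph{non-crossing} if any two of its intervals are nested or disjoint. The nesting may be arbitrarily deep and is not known in advance.

On such instances, a job may take any slot of its interval that the shorter jobs have left over. The difficulty is to take one that they will not need later. If the interval fills up from within, as in the upper triangle, the safe slots are at its ends. If its parts fill up in an unpredictable order, a uniformly random slot is safer. RandomFit hedges between these cases by giving every maximal block of the interval the same total weight.

For $s\in I_j$, let $B_j(s)$ be the maximal block inside $I_j$ that contains $s$, and set
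\[
w_j(s)=\frac{1}{|B_j(s)|},\qquad w_j(S)=\sum_{s\in S}w_j(s)\quad\text{for }S\subseteq I_j.
\]
With $\ell=h+1$, we have $w_j(I_j)\leq2\ell$. In this section, jobs are ordered by interval length, with ties broken by order of arrival. Acceptance again follows Remark~\ref{rem:greedy}, and the assignment is computed by Algorithm~\ref{alg:random}.

\begin{algorithm}[htb]
\caption{RandomFit}\label{alg:random}
\DontPrintSemicolon
\KwIn{a newly accepted job $i$, and the values $X_j(s)$ of all previously accepted jobs $j$}
for each $s\in I_i$, draw an independent exponential random variable $X_i(s)$ with rate $w_i(s)$\;
\ForEach{accepted job $j$, in order}{
  $A_j:=$ the slots of $I_j$ not taken by the jobs that precede $j$\;
  assign $j$ to the slot $s\in A_j$ that minimizes $X_j(s)$\;
}
\end{algorithm}

A job that precedes $j$ and takes a slot in $I_j$ has its whole interval inside $I_j$. The accepted set is assignable, so there are at most $|I_j|-1$ such jobs. Thus $A_j$ is never empty, and RandomFit is optimal on non-crossing instances.

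\subsection{Reassignments by RandomFit}
Let $A_j^*$ be the set $A_j$ after the last arrival. We first bound the cost of a job by the logarithm of the factor by which its available weight shrinks. The monotonicity used in the proof is familiar from the analysis of Ranking~\cite{KVV}.

\begin{lemma}\label{lem:records}
The expected number of reassignments of an accepted job $j$ is at most
\[
\ln(2\ell)+\mathbb{E}\left[\ln\frac1{w_j(A_j^*)}\right].
\]
\end{lemma}
\begin{proof}
Compare the runs of the loop before and after a job $i$ is accepted. They agree on the jobs that precede $i$. From $i$ on, the new run has at every point taken the same slots as the old one, plus one further slot $x$. Indeed, the next job makes the same choice in both runs unless its old choice is $x$. In that case, its new choice becomes the further slot. Hence an arrival removes at most one slot from $A_j$ and adds none, and $j$ is reassigned exactly when its own slot is removed.

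The sequence of the sets $A_j$ is determined by the instance and by the random variables of the jobs that precede $j$ in the order. Condition on these variables. Those of $j$ are independent of them. So when a slot $s$ is removed from the current set $A=A_j$, the probability that $s$ minimizes $X_j$ on $A$ is
\[
\frac{w_j(s)}{w_j(A)}\leq\ln\frac{w_j(A)}{w_j(A\setminus\{s\})}.
\]
Summed over all removals, the right-hand sides telescope to at most $\ln\bigl(w_j(I_j)/w_j(A_j^*)\bigr)$. The claim follows from $w_j(I_j)\leq2\ell$ by taking expectations.
\end{proof}

For a single job, $w_j(A_j^*)$ can be as small as $1/\Delta$. The next lemma shows that the geometric mean of these weights is $\Omega(1/\log\Delta)$.

\begin{lemma}\label{lem:packing}
For every outcome of the random choices, the accepted jobs satisfy
\[
\sum_j\ln\frac1{w_j(A_j^*)}\leq n\ln(2\ell)+2n.
\]
\end{lemma}
\begin{proof}
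Let $\alpha$ be the final assignment, and say that job $j$ \emph{belongs} to the block $B_j(\alpha(j))$. If $j$ belongs to $B$, then $B\subseteq I_j$, and $w_j(s)=1/|B|$ for all $s\in B$. Call a block \emph{dense} if $\alpha$ occupies more than half of its slots.

The set $A_j^*$ contains all free slots of $I_j$. A job that belongs to a block that is not dense therefore has $w_j(A_j^*)\geq\frac12$ and contributes at most $\ln2$.

Now let $B$ be a dense block to which $m$ jobs belong, and let $j$ be the $k$-th last of them in the order. Then $A_j^*$ contains the slot of $j$ and the slots of the $k-1$ later ones, so $w_j(A_j^*)\geq k/|B|$. Together, the $m$ jobs contribute at most
\[
\ln\frac{|B|^m}{m!}=m\ln\ell+\ln\frac{(|B|/\ell)^m}{m!}\leq m\ln\ell+\frac{|B|}{\ell},
\]
where we used $x^m/m!\leq e^x$.

The dense blocks of one level are disjoint, so their sizes sum to at most $2n$. Only the $\ell$ levels $0,\dots,h$ occur. Hence the terms $|B|/\ell$ sum to at most $2n$. The remaining terms amount to at most $\ln(2\ell)$ per job.
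\end{proof}

Adding the bounds of the two lemmas and applying Theorem~\ref{thm:reduction}, we obtain the upper bound.

\begin{theorem}\label{thm:random}
On non-crossing instances of Static ICBMT, RandomFit is optimal and makes at most
\[
2n\ln(2\log_2\Delta+2)+2n=\Oh(n\log\log\Delta)
\]
reassignments in expectation against an oblivious adversary. Its clock-driven version is optimal on non-crossing instances of ICBMT and makes at most $2n$ more.
\end{theorem}

\subsection{A lower bound for all algorithms}
If the $D$ parts of an interval are filled up in random order, a job in that interval must move about $\ln D$ times, as in the lower bound for randomized paging~\cite{Fiat}. This alone gives no superlinear bound, because far more jobs are needed for the filling than can be chased in this way. We therefore let the same filling jobs chase jobs on many levels at once.

\begin{theorem}\label{thm:lower}
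Every optimal algorithm, deterministic or randomized, makes $\Omega(n\log\log n)$ reassignments in expectation on some non-crossing instance of Static ICBMT with $n$ jobs and intervals of length at most $n$.
\end{theorem}
\begin{proof}
Let $L\geq2$, $D=2L$ and $n=D^L$. Split $[1,n]$ recursively into $D$ equal parts. We call the resulting intervals \emph{nodes}. A node of \emph{height} $k\in[0,L]$ has $D^k$ slots. A node \emph{contains} the jobs whose intervals are subsets of it, and it is \emph{full} if it contains as many jobs as slots.

First, for each node $U$ of height $k\geq1$, we release $D^{k-1}$ jobs with interval $U$, called the \emph{residents} of $U$. There are $LD^{L-1}=n/2$ residents in total. At this point, a node of height $k$ contains $kD^{k-1}\leq D^k/2$ jobs.

Then we call the following procedure $\textsc{Fill}(U)$ on the root.
\begin{enumerate}
\item If $U$ has height at least $1$, repeat $D-2$ times: choose a child $V$ of $U$ uniformly at random among those not chosen before, and run $\textsc{Fill}(V)$.
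\item Release jobs with interval $U$ until $U$ is full.
\end{enumerate}
After step~1, a node of height $k\geq1$ contains $(D-2)D^{k-1}$ jobs in its full children, at most $D^{k-1}$ jobs in the other two children together, and its own $D^{k-1}$ residents. These are at most $D^k$ jobs. So no node ever contains more jobs than slots, and the instance is assignable by Hall's theorem. It has exactly $n$ jobs, and an optimal algorithm accepts all of them.

Suppose that $\textsc{Fill}(U)$ is about to choose among $r$ remaining children. The other children are full, so each resident of $U$ is assigned to a slot in one of these $r$. The choice is independent of the state of the algorithm. Hence, with probability $1/r$, it falls on the child that holds a given resident. That resident is then reassigned during the call on this child, since the child becomes full. If $\textsc{Fill}(U)$ is called at all, each resident of $U$ is thus reassigned at least $\sum_{r=3}^{D}1/r$ times in expectation.

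For a node of height $k\geq1$, the probability that $\textsc{Fill}$ is called on it is $(1-2/D)^{L-k}\geq(1-1/L)^{L-1}\geq1/e$. The expected number of reassignments is therefore at least
\[
\frac{n}{2e}\sum_{r=3}^{2L}\frac1r=\Omega(n\log L)=\Omega(n\log\log n).
\]
The distribution does not depend on the algorithm, so some instance in its support attains this bound.

For general $n$, take the largest $L$ with $(2L)^L\leq n$. Use $\lfloor n/(2L)^L\rfloor$ disjoint copies of the construction, which account for at least half of the $n$ jobs, and give each remaining job a private slot.
\end{proof}

\begin{corollary}
On non-crossing instances with intervals of polynomial length, the least worst-case expected number of reassignments of an optimal randomized algorithm against an oblivious adversary is $\Theta(n\log\log n)$. This holds for Static ICBMT and for clock-driven algorithms for ICBMT.
\end{corollary}

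\section{Path choice rules for FirstFit}\label{sec:ff}
FirstFit augments along a shortest path, and among these it chooses one that ends in the earliest free slot. It is optimal for Static ICBMT~\cite{AAB}. In view of Theorem~\ref{thm:random}, one might hope to get below $n\log n$ on arbitrary intervals by resolving the remaining ties at random. This is not possible. We adapt the idea of merging paths from~\cite{GKKV} so that no such ties occur.

\begin{lemma}
Under every path choice rule, deterministic or randomized, FirstFit makes $\Omega(n\log n)$ reassignments in the worst case, even on instances of Static ICBMT.
\end{lemma}
\begin{proof}
Let $s_0=1$, $s_1=3$ and $s_{k+1}=s_k+2s_{k-1}$. These numbers are odd, and $s_{k-1}<s_k\leq3s_{k-1}$. A \emph{segment of type $k$} is an interval of $s_k$ slots. For $k\geq1$, a segment of type $k+1$ splits into three \emph{parts} of types $k-1$, $k$, $k-1$, in this order. Fix $K$ and $m=s_K$, and split $[1,m]$ recursively into segments of types $0$ and $1$.

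A \emph{long} job has interval $[1,2m]$. A segment is \emph{ready} if its middle slot holds a long job, each slot $x$ left of the middle holds a job with interval $[x,x+1]$, and each slot $x$ right of the middle holds a job with interval $[x-1,x]$.

We first release, from left to right, the $m$ jobs that make the segments of types $0$ and $1$ ready. FirstFit puts each of them into the intended slot, since that is the earliest free one.

Next, working bottom-up, consider a segment of type $k+1$ whose three parts are ready. For each of the two boundaries between its parts, release one job whose interval consists of the two slots at that boundary. An augmenting path for this job must run slot by slot to the middle of one of the two adjacent parts, from where the long job can move to a free slot. Since $s_{k-1}<s_k$, the path through the outer part is strictly shorter. So FirstFit has no choice, and it makes $(s_{k-1}+1)/2$ reassignments. After both augmentations, the whole segment is ready. Fewer than $2m$ jobs are released in total, so a long job always has a free slot.

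The number $c_k$ of reassignments needed to make a segment of type $k$ ready thus satisfies $c_0=c_1=0$ and $c_{k+1}\geq c_k+2c_{k-1}+s_{k-1}$. This gives $c_k\geq(k-1)s_k/8$ by induction, because
\[
\frac{(k-1)s_k+2(k-2)s_{k-1}}8+s_{k-1}=\frac{k\,s_{k+1}+4s_{k-1}-s_k}{8}\geq\frac{k\,s_{k+1}}8.
\]
As $K\geq\log_3m$ and $m\leq n<2m$, we obtain $c_K=\Omega(n\log n)$.
\end{proof}

\end{document}
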